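# The Price of an Unknown Representation in Multi-task Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $T$ linear contextual bandit tasks in dimension $d$, each played for $N$ rounds, whose regression vectors span a subspace of dimension $r$. Cella, Lounici, Pacreau and Pontil gave an efficient trace norm policy with a regret bound of order $T\sqrt{rN}+\sqrt{rdTN}$, which for $T\ge d$ matches the worst case of an oracle that knows the subspace. We ask for the smallest overhead $\beta$ such that, on *every* instance, the regret is at most $\alpha$ times that of the oracle plus $\beta$. For two Gaussian arms and $T\ge d$ we obtain the following answers, up to logarithmic factors. At $\alpha=1$ the optimal overhead is $\sqrt{rdTN}$. An efficient greedy policy attains it without knowing the rank, whereas the trace norm policy pays $T\sqrt{rN}$. For polylogarithmic $\alpha$ the optimal overhead falls to $d\sqrt{rN}$. Efficient policies share this improvement when $r\ge\sqrt d$. When $r$ is polynomially smaller than $\sqrt d$, the bipartite planted clique conjecture keeps their overhead at $\sqrt{rdTN}$, up to an arbitrarily small power of $d$.

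## 1 INTRODUCTION

Multi-task representation learning pools the data of related tasks to find the few features on which they all depend. In linear contextual bandits the natural benchmark is an oracle that is given these features in advance. Its worst-case regret over $T$ tasks is of order $T\sqrt{rN}$.

Cella et al. (2023) propose a greedy policy, Trace-Norm Bandit, which is computationally efficient and does not need the rank. Their regret bound, $T\sqrt{rN}+\sqrt{rdTN}$ up to logarithms, matches the minimax lower bound of Yang et al. (2021). They conclude that the policy is comparable to the oracle once $T\ge d$.

This compares two worst cases. On a given instance the oracle's regret can be far below $T\sqrt{rN}$, because tasks with very large or very small regression vectors cost it little. Moreover, the term $\sqrt{rdTN}$ is usually read as the cost of learning the representation, but for $T\gg d$ it is of lower order, so the minimax bound does not show that it is needed. In this paper we determine how far the comparison with the oracle can be strengthened.

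**Contributions.** We study guarantees of the form
$$\text{regret}\ \le\ \alpha\cdot\text{oracle regret}+\beta\qquad\text{on every instance.}$$
The table gives the overhead $\beta$ for $T\ge d$, in units of $\sqrt{rN/\alpha}$ and ignoring logarithms.

| Factor $\alpha$ | Best policy | Best polynomial-time policy | Trace-Norm Bandit |
|---|---|---|---|
| $\alpha=1$ | $\sqrt{dT}$ | $\sqrt{dT}$ | $\ge T$ |
| $\mathrm{polylog}\le\alpha\ll\sqrt d/r$ | $d$ | $\sqrt{dT}$ (†) | $\ge T$ |
| $\mathrm{polylog}\cdot\max(1,\sqrt d/r)\le\alpha\ll d/r$ | $d$ | $d$ | $\ge T$ |

The lower bound (†) assumes the bipartite planted clique conjecture and loses an arbitrarily small power of $d$ (Theorem 2). All other bounds are unconditional (Theorems 1 and 3, Proposition 2).

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_{\rm F}$ for the Frobenius norm. The matrix $A_S$ consists of the columns of $A$ indexed by $S$, and $A_{-t}$ omits column $t$. The cosine of the angle between two vectors is $\cos(v,w)$, taken to be $0$ if either vanishes. Mutual information is $\mathcal I(\cdot\,;\cdot)$. The letters $c,C$ denote positive absolute constants that may change between lines, and $\ell=\log(NT)$.

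## 2 RELATED WORKS

Low-rank multi-task bandits were introduced by Yang et al. (2021). Later work includes Hu et al. (2021), Yang et al. (2022), Cella et al. (2023), Lin et al. (2024) and, for sequential tasks, Duong et al. (2026). In our setting, at constant $\alpha$, the known minimax results place the optimal overhead between $d\sqrt{rN}$ and $T\sqrt{rN}$, up to logarithms. The lower end comes from applying the construction of Yang et al. (2021) to about $d$ tasks. We know of no earlier result that narrows this range. Comparisons with an oracle also appear in Bayesian meta-learning (Kveton et al., 2021), where they are averaged over a prior.

Algorithm 1 builds on spectral estimators of a shared subspace (Kong et al., 2020; Tripuraneni et al., 2021). Sharp rates for subspace estimation, including the role of the scale $\sqrt{dT}$, are studied by Cai and Zhang (2018), Niu et al. (2024) and Cai et al. (2026). We convert an estimate of this kind into a regret comparison with leading constant one, with no eigenvalue gap or task diversity assumption.

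Planted clique lower bounds for sparse PCA and submatrix detection are due to Berthet and Rigollet (2013) and Ma and Wu (2015). Our reduction borrows Gaussianization from the latter, and Gaussian cloning and orthogonal spreading from Brennan et al. (2018). We use the bipartite conjecture of Brennan and Bresler (2020).

## 3 PROBLEM SETTING

### 3.1 Low-Rank Bandits with Gaussian Arms

In each of $N$ rounds, every task $t\in[T]$ receives two independent $\mathcal N(0,I_d)$ arms. The policy picks one arm $x_{t,n}$ per task and observes
$$y_{t,n}=\langle x_{t,n},w_t\rangle+\eta_{t,n},\qquad \eta_{t,n}\sim\mathcal N(0,1).$$
All arms and noise variables are independent. The matrix $W=[w_1,\dots,w_T]$ belongs to
$$\mathcal W_r=\{W:\ \operatorname{rank}W\le r,\ \max_t\|w_t\|\le1\}.$$
This model satisfies the assumptions of Cella et al. (2023), with identity covariance and symmetric arms. We write $R_{\mathcal A}(W)$ for the expected pseudo-regret of a policy $\mathcal A$, summed over tasks and rounds. Throughout we assume
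$$T\ge d,\qquad \max(r,\ell)\le c_0d,$$
where $c_0$ is a sufficiently small absolute constant.

A policy is *greedy* if it picks the arm maximizing $\langle x,v\rangle$ for a vector $v$ determined by the past, breaking ties uniformly at random. The larger of two independent standard Gaussians has mean $\pi^{-1/2}$. The instantaneous regret on a task with vector $w$ is therefore
$$\rho(v,w)=\pi^{-1/2}\|w\|\,(1-\cos(v,w))\le 2\min\{\|w\|,\ \|v-w\|^2/\|w\|\}.\tag{1}$$

**Lemma 1.** *Run a greedy policy and multiply each pair $(x_{t,n},y_{t,n})$ by an independent random sign. The resulting pairs are independent over $t$ and $n$. Those of task $t$ follow the linear model with vector $w_t$, design $\mathcal N(0,I_d)$ and noise $\mathcal N(0,1)$.*

This is a classical property of the skew-normal law (Azzalini, 1985). The same symmetry underlies the two-armed analyses of Bastani et al. (2021) and Oh et al. (2021). All our estimators are unaffected by the signs, so we may treat greedy data as i.i.d.

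### 3.2 The Oracle and the Overhead

Given $n$ samples of a task and an orthogonal projection $P$, let $\mathrm{LS}(P)$ be the least squares estimate within the range of $P$. Set $\mathrm{LS}(P)=0$ if $\operatorname{rank}P>n$.

The oracle knows a rank-$r$ projection $P$ with $PW=W$ and plays greedily with $\mathrm{LS}(P)$ on each task. Its regret $R^\circ(W)=\sum_tR^\circ(w_t)$ depends on $W$ only through the column norms.

**Definition 1 (Overhead).** For $\alpha\ge1$, let
$$\beta_{\mathcal A}(\alpha)=\sup_{W\in\mathcal W_r}\{R_{\mathcal A}(W)-\alpha R^\circ(W)\}.$$

Our lower bounds remain valid against any oracle with smaller regret.

**Lemma 2.** *Let $\epsilon=\|w\|\le1$ and $\gamma(w)=\min\{1/\epsilon,\sqrt{N/r}\}$.*

*(i) We have $c\min\{N\epsilon,r/\epsilon\}\le R^\circ(w)\le C\sum_{n=1}^N\min\{\epsilon,r/(n\epsilon)\}\le C\sqrt{rN}$.*

*(ii) Let $P$ be a fixed projection of rank at most $r$. With $n\le N$ samples, $\mathbb E\rho(\mathrm{LS}(P),w)$ exceeds the oracle's expected regret in round $n+1$ by at most $\gamma(w)\|(I-P)w\|^2$.*

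Our hard instances use the signal level
$$s=C_1\,\alpha r\log(2\alpha).$$
By (i), $R^\circ(w)/(N\epsilon)\le C\log(e+z)/z$ with $z=N\epsilon^2/r$. We can therefore fix $C_1$ so large that $s\ge r$ and
$$16N\|w\|^2\ge s\quad\Longrightarrow\quad \alpha R^\circ(w)\le N\|w\|/20.\tag{2}$$

## 4 FROM BANDITS TO LOW-RANK MATRIX ESTIMATION

### 4.1 Estimation from Greedy Data

After $n$ rounds of a greedy policy, define
$$m_t=\frac1n\sum_{i\le n}y_{t,i}x_{t,i},\qquad M=[m_1,\dots,m_T],\qquad e_t=\|m_t\|^2-\frac d{n^2}\sum_{i\le n}y_{t,i}^2.$$
For a large absolute constant $C_2$, we use the thresholds
$$\tau_k=C_2\ell\sqrt{\frac{d+k}n},\qquad \Lambda=\frac{C_2\ell^2\sqrt{dT}}n,\qquad \delta=\frac{C_2\ell^2\sqrt d}n.$$

**Proposition 1.** *Let $W\in\mathcal W_r$ and $1\le n\le N$. With probability at least $1-(NT)^{-2}$, the following hold.*

*(a) For every nonempty $S\subseteq[T]$, $\|(M-W)_S\|\le\tau_{|S|}$.*

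*(b) For every $t$ there is a scalar $\kappa_t$ such that*
$$\tfrac14W_{-t}W_{-t}^\top-\Lambda I\ \preceq\ M_{-t}M_{-t}^\top-\kappa_tI\ \preceq\ 4W_{-t}W_{-t}^\top+\Lambda I.$$

*(c) For every $t$, $\big|e_t-\|w_t\|^2\big|\le\frac14\|w_t\|^2+\delta$.*

### 4.2 Simulating an Arbitrary Policy

For the lower bounds we turn a policy into an estimator in a Gaussian matrix model. The construction is the standard comparison of linear normal experiments (Hansen and Torgersen, 1974).

**Lemma 3.** *Let $N\ge d$ and $Y=\Theta+G$, where $\Theta=4\sqrt N\,W$ and $G$ has i.i.d. standard Gaussian entries. Every policy yields a randomized map $Y\mapsto A=[a_1,\dots,a_T]$ with $\max_t\|a_t\|\le4$ and the following property. For every $W$, the expected total reward of the policy differs from $N\,\mathbb E\langle A,W\rangle$ by at most $\frac1T\sum_t\|w_t\|$. The map runs in polynomial time if the policy does.*

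## 5 THE OVERHEAD OF MULTI-TASK POLICIES

### 5.1 Lower Bounds

In this subsection the policy may know $r$ and $\alpha$.

**Theorem 1.** *Let $N\ge d$. Every policy $\mathcal A$ satisfies:*

*(a) $\beta_{\mathcal A}(1)\ge c\sqrt{rdTN}$;*

*(b) $\beta_{\mathcal A}(\alpha)\ge c\,e^{-s}\sqrt{dTN}$, if $s\le\frac12\log d$;*

*(c) $\beta_{\mathcal A}(\alpha)\ge c\,d\sqrt{rN/(\alpha\log2\alpha)}$, if $s\le cd$.*

*Proof Sketch.* For (a), give each task a signal-to-noise ratio $x$ in each direction of a random subspace. The oracle earns a reward of order $xT\sqrt{rN}$. The data carry at most $Trx^2/4$ nats about the subspace, whose description needs about $rd$. Hence for $x$ a small multiple of $\sqrt{d/T}$, every policy misses most of that reward. The full proof is in Appendix D. ∎

In the bipartite planted clique problem one observes a $d\times T$ binary matrix. Under the null its entries are independent fair bits. Under the alternative, a uniformly random $k_1\times k_2$ submatrix is overwritten with ones.

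**Conjecture 1 (Brennan and Bresler, 2020).** *If $d\le T\le d^{O(1)}$, $k_1=o(\sqrt d)$ and $k_2=o(\sqrt T)$, then no randomized polynomial-time test has both error probabilities tending to zero.*

As usual in such reductions, arithmetic operations and Gaussian sampling have unit cost.

**Theorem 2.** *Assume Conjecture 1 and fix $\zeta>0$. Let $d\to\infty$ with $T,N\in[d,d^{O(1)}]$ and $\alpha r\le d^{1/2-\zeta}$. No polynomial-time policy satisfies, for all large $d$,*
$$\beta_{\mathcal A}(\alpha)\le d^{-\zeta}\sqrt{rdTN/\alpha}.$$

*Proof Sketch.* We turn the clique into a small set of tasks with signal level $s$, hidden among tasks with $w_t=0$. We then add $r-1$ independent sets of the same kind. By (2), a policy with small overhead collects a constant fraction of the available reward. Its average played arms then correlate with the clique, and a held-out copy of the data detects this. The full proof is in Appendix E. ∎

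### 5.2 Matching Policies

**Algorithm 1 (Spectral Bandit).** Play at random in round 1. After each round $n\ge1$, for each task $t$:

1. Let $P_t$ project onto the eigenvectors of $M_{-t}M_{-t}^\top$ whose eigenvalues exceed the smallest eigenvalue by more than $2\Lambda$.
2. If $\|(I-P_t)m_t\|\le2\tau_1$, set $\hat w_t=\mathrm{LS}(P_t)$. Otherwise set $\hat w_t=m_t$.
3. Play greedily with $\hat w_t$ in round $n+1$.

Leaving task $t$ out makes $P_t$ independent of that task's data, so no samples are lost to splitting. The second case of step 2 protects a task whose direction is not represented among the others.

**Theorem 3.** *The following guarantees are attained by greedy policies that know neither $r$ nor $\alpha$.*

*(a) Algorithm 1 runs in polynomial time and has $\beta(\alpha)\le C\ell^3\sqrt{rdTN/\alpha}$ for all $\alpha\ge1$.*

*(b) Some policy has $\beta(\alpha)\le C\ell^4d\sqrt{rN/\alpha}$ for all $\alpha\ge C\ell^3$.*

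*(c) Some polynomial-time policy has the bound in (b) for all $\alpha\ge C\ell^3\max(1,\sqrt d/r)$.*

*Proof Sketch.* For (a), Proposition 1(b) controls the parts of the tasks missed by the projections, and Lemma 2(ii) converts them into excess regret. For (b), we fit a low-rank matrix that is accurate on every subset of tasks at once. For (c), the statistics $e_t$ identify the subsets that matter. The full proof is in Appendix F. ∎

### 5.3 Result Discussion

**The term $\sqrt{rdTN}$.** By Theorems 1(a) and 3(a), this term is the additive cost of an unknown representation, up to logarithms, even when $T\gg d$. By Theorem 1(b), at fixed rank no constant factor in front of the oracle's regret removes it. A polylogarithmic factor does remove it statistically. Under Conjecture 1 it then persists for computational reasons.

**A threshold at rank $\sqrt d$.** The size of a single task's vector can be estimated once $N\|w_t\|^2$ exceeds about $\sqrt d$. The oracle starts to learn the task once this quantity exceeds about $r$. The computational gap comes from tasks between these two levels, and it closes when $\alpha r$ reaches $\sqrt d$, up to logarithms.

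**Comparison to Trace-Norm Bandit.** That policy is greedy with respect to a minimizer of $\frac1n\sum_{t}\sum_{i\le n}(y_{t,i}-\langle x_{t,i},v_t\rangle)^2+\lambda_n\|V\|_*$, where $\|\cdot\|_*$ is the trace norm. The tuning of Cella et al. has $\lambda_n\ge\sqrt{T\ell/n}$, so the next result covers it for large $NT$.

**Proposition 2.** *Let $N\ge d$ and $s\le d$. If $\lambda_n\ge C\sqrt{T/n}$ for all $n\ge N/2$, then Trace-Norm Bandit has*
$$\beta(\alpha)\ge c\,T\sqrt{rN/(\alpha\log2\alpha)}.$$

Algorithm 1 therefore improves its overhead by a factor $\sqrt{T/d}$, up to logarithms. For example, take $r=1$, $T=d^3$ and a sufficiently large polylogarithmic $\alpha$. The overhead is essentially $d^3\sqrt N$ or more for Trace-Norm Bandit, $d^2\sqrt N$ for the best efficient policy under Conjecture 1, and $d\sqrt N$ for the best policy.

## 6 LIMITATIONS AND FUTURE WORK

Our lower bounds hold in a special case of the model of Cella et al., so they constrain any guarantee stated under those assumptions. They require $N\ge d$, and Theorem 2 is conditional. The matching upper bounds are proved only for two Gaussian arms. Extending them to general sub-Gaussian arms requires a substitute for Lemma 1.

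We have not determined the exact statistical overhead for $\alpha$ between $1$ and a polylogarithm. Proposition 2 also leaves open the behaviour of trace norm regularization with $\lambda_n$ near or below the noise level.

# APPENDIX

Appendices A–C prove the results of Sections 3 and 4. Appendices D and E prove the general lower bounds, Appendix F the upper bounds, and Appendix G the bound for Trace-Norm Bandit. We use standard Gaussian and Bernstein tail bounds, and $1/4$-nets of the unit sphere of $\mathbb R^k$ with at most $9^k$ points (Vershynin, 2018).

## A PROOFS OF LEMMAS 1 AND 2

**Lemma 1.** Let $\varphi$ be the standard Gaussian density and $\Phi$ the one-dimensional distribution function. Given the past, including past signs, the chosen arms are independent across tasks. An arm chosen with $v\neq0$ has density $2\Phi(\langle x,v\rangle/\|v\|)\varphi(x)$. Averaging this density at $x$ and $-x$ gives $\varphi(x)$. For $v=0$ the density is already $\varphi$.

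The signed noise is standard Gaussian and independent of the signed arm. Thus the conditional law of the signed pairs is the stated one and does not depend on the past. ∎

**Lemma 2.** For a unit vector $u\in\mathbb R^k$ and $g\sim\mathcal N(0,I_k)$, let $\phi_k(a)=\mathbb E\cos(au+g,u)$. This is increasing in $a\ge0$.

For $X\sim\mathcal N(\mu,I_k)$, an identity of Bock (1975) states that $\mathbb E[Xf(\|X\|^2)]=\mu\,\mathbb Ef(\chi^2_{k+2}(\|\mu\|^2))$, where the chi-square variable is noncentral. Taking $f(x)=x^{-1/2}$ gives
$$\phi_k(a)/a=\mathbb E\big[\chi^2_{k+2}(a^2)^{-1/2}\big].$$
Hence $\phi_k(a)/a$ is nonincreasing in both $a$ and $k$. Jensen's inequality and $\mathbb E[1/\chi^2_{k+2}]=1/k$ give
$$\frac a{\sqrt{a^2+k+2}}\le\phi_k(a)\le\frac a{\sqrt k}.\tag{3}$$

Let $P$ have rank $k$, with $1\le k\le n$. Put $b=\|(I-P)w\|$, $\epsilon'=\sqrt{\epsilon^2-b^2}$ and $\sigma^2=1+b^2$. The regression of $y$ on $Px$ is a Gaussian linear model with vector $Pw$ and noise variance $\sigma^2$.

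Its least squares error is spherically symmetric. For an $n\times k$ standard Gaussian design $X$, we have $1/(u^\top(X^\top X)^{-1}u)\sim\chi^2_{n-k+1}$. The error therefore has the law of $\sigma g/\chi_{n-k+1}$, with independent numerator and denominator. The expected reward of $\mathrm{LS}(P)$ is thus
$$\pi^{-1/2}\epsilon'\,\mathbb E\phi_k(\epsilon'\chi_{n-k+1}/\sigma).\tag{4}$$
In particular, the oracle's expected reward in round $n+1$ is $\pi^{-1/2}F_n$, where $F_n=0$ for $n<r$ and otherwise
$$F_n=\epsilon\,\mathbb E\phi_r(\epsilon\chi_{n-r+1})\le\min\{\epsilon,\ \epsilon^2\sqrt{n/r}\}.\tag{5}$$

*(i)* By (5), $F_n\le\epsilon/2$ whenever $n\le r/(4\epsilon^2)$. This gives the lower bound.

By (3), $1-\phi_r(a)\le(r+2)/(2a^2)$. Hence $\epsilon-F_n\le Cr/(n\epsilon)$ for $n\ge4r$. For every $n$ we also have $\epsilon-F_n\le\epsilon\le1/\epsilon$. Summing over $n$ gives the first upper bound. The second follows from $\min\{\epsilon,r/(n\epsilon)\}\le\sqrt{r/n}$.

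*(ii)* If $n<r$, the oracle earns zero and $\mathrm{LS}(P)$ has nonnegative expected reward. If $n\ge r$, the monotonicity properties of $\phi$ show that (4) is at least
$$\pi^{-1/2}F_n\frac{\epsilon'^2}{\epsilon^2\sigma}\ \ge\ \pi^{-1/2}F_n\Big(1-\frac{3b^2}{2\epsilon^2}\Big).$$
This lower bound also holds for $P=0$. By (5), $F_n/\epsilon^2\le\gamma(w)$, and $3/(2\sqrt\pi)<1$. ∎

## B PROOF OF PROPOSITION 1

Put $v_t=1+\|w_t\|^2\le2$ and $q_t=\sum_{i\le n}y_{t,i}^2/v_t\sim\chi^2_n$. Using Lemma 1 and conditioning the Gaussian design on the responses, we can write
$$m_t=\frac{q_t}nw_t+\frac{\sqrt{v_tq_t}}n\,g_t,\qquad g_t\sim\mathcal N(0,I-w_tw_t^\top/v_t),\tag{6}$$
where all $q_t$ and $g_t$ are independent.

We condition on the event that $|q_t-n|\le C\ell\sqrt n$ for every $t$. It fails with probability at most $(NT)^{-3}$, and the conditioning preserves independence. Put $\omega=\ell/\sqrt n$. Then $|q_t/n-1|\le C\omega$ and $v_tq_t/n^2\le C\ell/n$.

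*(a)* On $S$, the columns $(q_t/n-1)w_t$ have Frobenius norm at most $C\omega\sqrt{|S|}$. Given the $q_t$, the Gaussian columns in (6) have covariance at most $(C\ell/n)I$. By a net argument their operator norm on $S$ is at most $C\sqrt{\ell/n}\sqrt{d+|S|+x}$, with probability at least $1-e^{-x}$. Take $x=C|S|\ell$ and a union bound over $S$.

*(b)* We argue for $M$; the argument for each $M_{-t}$ is identical. Under the conditioning, (6) gives
$$\mathbb EM=aW,\qquad \mathbb E[MM^\top]=\kappa I+b\,WW^\top,$$
for a scalar $\kappa$, with $a=\mathbb Eq_1/n$ and $b=\mathbb E[q_1^2-q_1]/n^2$. Without conditioning, these two numbers equal $1$ and $1+1/n$. Cauchy–Schwarz therefore gives $0\le a\le2$ and $1/2\le b\le3$.

The columns of $E=M-aW$ are independent and centered, with sub-Gaussian norm at most $C\omega$. Let $Q$ be an orthonormal basis of the row space of $W$. Bernstein's inequality and nets give, with probability at least $1-Ce^{-d}$,
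$$\|EE^\top-\mathbb E[EE^\top]\|\le C\omega^2\sqrt{dT},\qquad \|EQ\|\le C\omega\sqrt d.$$
For every unit vector $u$, the cross term then satisfies
$$2a\,|u^\top EW^\top u|\le C\omega\sqrt d\,\|W^\top u\|\le\tfrac14\|W^\top u\|^2+C\omega^2d.$$
Expanding $MM^\top$ proves the claim. The union bound over $t$ is valid because $\ell\le c_0d$.

*(c)* By (6),
$$e_t=\frac{q_t^2}{n^2}\|w_t\|^2+\frac{2q_t\sqrt{v_tq_t}}{n^2}\langle w_t,g_t\rangle+\frac{v_tq_t}{n^2}(\|g_t\|^2-d).$$
With probability at least $1-(NT)^{-3}$, every $t$ has $|\langle w_t,g_t\rangle|\le C\sqrt\ell\,\|w_t\|$ and $|\|g_t\|^2-d|\le C\sqrt{d\ell}$. Then
$$\big|e_t-\|w_t\|^2\big|\le C\omega\|w_t\|+C\omega^2\sqrt d\le\tfrac14\|w_t\|^2+\delta.\qquad∎$$

## C PROOF OF LEMMA 3

For each task, draw all $2N$ arms in advance as the rows of a matrix $X_t$. The event $\max_t\|X_t\|\le4\sqrt N$ fails with probability at most $Te^{-N/2}$. If it fails, output $A=0$.

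Otherwise, let $Y_t$ be column $t$ of $Y$, draw a fresh standard Gaussian vector $g_t$, and assign to the $2N$ arms the rewards
$$\frac{X_tY_t}{4\sqrt N}+\Big(I-\frac{X_tX_t^\top}{16N}\Big)^{1/2}g_t.$$
Given the arms, these vectors are independent with laws $\mathcal N(X_tw_t,I)$. Run the policy, revealing the arms round by round and only the rewards of the chosen arms. Output $a_t=\frac1N\sum_nx_{t,n}$.

We have $\|a_t\|\le\|X_t\|/\sqrt N\le4$, and the sum of the mean rewards of the chosen arms is $N\langle A,W\rangle$. By Cauchy–Schwarz, the failure event changes the expectation by at most
$$CN\sqrt{Te^{-N/2}}\sum_t\|w_t\|\le\frac1T\sum_t\|w_t\|.\qquad∎$$

## D PROOF OF THEOREM 1

**An information bound.** Let $P$ be a uniformly random projection of rank $k$ in $\mathbb R^d$. Let $Q$ be computed from $Y$ and independent randomness, with $0\preceq Q\preceq I$ and $\operatorname{tr}Q\le k$. We claim that
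$$\mathbb E\langle P,Q\rangle\le\frac{4\,\mathcal I(P;Y)+2k^2}d.\tag{7}$$
Realize $P$ as the projection onto the range of a $d\times k$ standard Gaussian matrix $Z$. By rotation invariance, $\mathbb E[ZZ^\top\mid P]=dP$. For fixed $Q$, Jensen's inequality gives
$$\mathbb Ee^{d\langle P,Q\rangle/4}\le\mathbb Ee^{\langle ZZ^\top,Q\rangle/4}=\det(I-Q/2)^{-k/2}\le e^{k^2/2}.$$
The Donsker–Varadhan inequality, applied to the joint law and the product of its marginals, yields (7).

Below, $Y$, $\Theta=[\theta_1,\dots,\theta_T]$ and $A$ are as in Lemma 3, and $\eta$ is a small absolute constant.

**Part (a).** Let $P$ be uniform of rank $r$ and put $x=\eta\sqrt{d/T}$. Given $P$, draw the $\theta_t$ independently from $\mathcal N(0,xP)$.

We first bound the oracle's reward. With probability at least $c$ we have $16N\|w_t\|^2\in[xr/2,2xr]$. For $N/2\le n<N$, with probability at least $c$ we have $\chi^2_{n-r+1}\in[N/8,2N]$. By (3) and the formula for $F_n$, the oracle earns at least $cx\sqrt{r/N}$ per task in each such round. Its expected total reward is thus at least $cxT\sqrt{rN}$.

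We next bound the policy's reward. Comparing the law of $Y$ given $P$ with pure noise gives
$$\mathcal I(P;Y)\le\frac{Tr}2\big(x-\log(1+x)\big)\le\frac{\eta^2rd}4.$$
Let $\bar P=\mathbb E[P\mid Y]$. By (7),
$$\mathbb E\|\bar P\|_{\rm F}^2=\mathbb E\langle P,\bar P\rangle\le r(\eta^2+2c_0).$$
Moreover $\mathbb E[\Theta\mid Y]=\frac x{1+x}\bar PY$, $\|A\|_{\rm F}\le4\sqrt T$ and $\mathbb E\|Y\|^2\le CT$. Therefore
$$N\,\mathbb E\langle A,W\rangle\le x\sqrt{NT}\;\mathbb E\big[\|Y\|\,\|\bar P\|_{\rm F}\big]\le C\sqrt{\eta^2+2c_0}\;xT\sqrt{rN}.$$
For small $\eta$ and $c_0$, this is less than half of our bound on the oracle's reward.

The error in Lemma 3 is at most $1$ in expectation. The event $W\notin\mathcal W_r$ has probability at most $Te^{-N}$ and contributes at most $1$, by Cauchy–Schwarz. Hence some $W\in\mathcal W_r$ has
$$R_{\mathcal A}(W)-R^\circ(W)\ge cxT\sqrt{rN}-2\ge c\sqrt{rdTN}.$$

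In the remaining parts every nonzero task has norm $\epsilon=\sqrt{s/(16N)}\le1$. On such a task the optimal reward is $N\epsilon/\sqrt\pi$, and $\alpha R^\circ(w_t)\le N\epsilon/20$ by (2).

**Part (b).** Let $u$ be uniform on the unit sphere and $\theta_t=\sqrt s\,\xi_tu$. The $\xi_t\in\{0,\pm1\}$ are independent, symmetric, and nonzero with probability $p=\eta e^{-s}\sqrt{d/T}$.

Given $u$, the likelihood ratio of $Y_t$ against pure noise is
$$L(z_t)=1-p+pe^{-s/2}\cosh(\sqrt s\,z_t),\qquad z_t=\langle u,Y_t\rangle.$$
Its chi-square divergence is $p^2(\cosh s-1)$, so $\mathcal I(u;Y)\le Tp^2e^s$.

The posterior mean $\bar\xi_t=\mathbb E[\xi_t\mid u,Y]$ equals $pe^{-s/2}\sinh(\sqrt s\,z_t)/L(z_t)$. Since $L\ge1/2$, we have $\mathbb E\bar\xi_t^2\le2p^2\sinh s\le p^2e^s$. Apply Cauchy–Schwarz, then (7) with $P=uu^\top$ and $Q=a_ta_t^\top/16$:
$$\mathbb E\langle a_t,w_t\rangle=\epsilon\,\mathbb E[\bar\xi_t\langle a_t,u\rangle]\le8p\epsilon\sqrt{\eta^2+e^s/d}\le p\epsilon/20.$$
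Hence $\beta_{\mathcal A}(\alpha)\ge0.4\,pTN\epsilon-1\ge ce^{-s}\sqrt{dTN}$.

**Part (c).** Following the grouping of Yang et al. (2021), take $r$ groups of $k=\lfloor\eta d/s\rfloor\ge1$ tasks. This is possible because $rk\le d\le T$. The tasks of group $j$ share the vector $\epsilon u_j$, where the $u_j$ are independent uniform unit vectors. All other tasks are zero.

Then $\mathcal I(u_j;Y)\le ks/2\le\eta d/2$. By (7), $\mathbb E\langle a_t,u_j\rangle\le4\sqrt{2\eta+2/d}\le1/20$. Hence
$$\beta_{\mathcal A}(\alpha)\ge0.4\,rkN\epsilon-1\ge c\,rd\sqrt{N/s},$$
which is the claim. ∎

## E PROOF OF THEOREM 2

Suppose that such a policy exists. We construct a test contradicting Conjecture 1 for
$$k_1=\lceil d^{1/2-\zeta/3}\rceil,\qquad k_2=\lceil T^{1/2}d^{-\zeta/3}\rceil.$$

**Step 1: Gaussian copies.** Let $\mu_0$ be a small constant multiple of $\ell^{-1/2}$. Replace each $1$ in the input by a draw from $\mathcal N(\mu_0,1)$. Replace each $0$ by a draw from the density proportional to $(2\varphi(z)-\varphi(z-\mu_0))_+$, using rejection sampling.

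The negative part of $2\varphi(z)-\varphi(z-\mu_0)$ has mass at most $e^{-c/\mu_0^2}$. A fair bit therefore becomes $\mathcal N(0,1)$ up to that total variation error. Up to a total error $o(1)$, we obtain pure Gaussian noise under the null, and $\mu_0\mathbf 1_U\mathbf 1_S^\top$ plus noise under the alternative. Here $U$ and $S$ are the planted rows and columns.

Put $J=\lceil\log d\rceil$. Append $2J-1$ pure noise matrices, and mix the $2J$ matrices entrywise by an orthogonal matrix whose first column is constant. This gives $2J$ copies with independent noise and signal strength $\mu=\mu_0/\sqrt{2J}=d^{-o(1)}$.

Split the copies into $J$ pairs. Permute the rows and columns of each pair at random, using the same permutations within a pair. The pairs are then i.i.d., each with uniformly random $(U,S)$ under the alternative.

It suffices to find a test on one pair with power at least $c$ and level $o(1/J)$. We then reject when any of the $J$ tests rejects.

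**Step 2: The bandit instance.** Since $s\le Cd^{1/2-\zeta}\log d$, we have $\mu^2k_1/s\to\infty$. After decreasing $\mu_0$ by a factor of at most $\sqrt2$, we may assume that $h=\mu^2k_1/s$ is a power of two. We also assume that $h$ divides $T$. Otherwise we use $h\lfloor T/h\rfloor\ge T/2$ columns and pad with zero tasks.

Let $H$ be the $T\times T$ block-diagonal orthogonal matrix whose blocks are normalized $h\times h$ Hadamard matrices. Multiply both matrices of the pair on the right by $H$. The noise keeps its law, and the signal becomes $\Theta_1=\mu\mathbf 1_U\mathbf 1_S^\top H$.

Draw independent copies $\Theta_2,\dots,\Theta_r$ of this random signal and add them to the first matrix. Call the result $Y$, and call the second matrix $Y'$. Under the alternative,
$$Y=\Theta+G,\qquad Y'=\Theta_1+G',\qquad \Theta=\sum_{j\le r}\Theta_j,$$
with independent standard Gaussian $G$ and $G'$. Compute $A$ from $Y$ by Lemma 3. Put $D=k_2h\sqrt s$, and reject if $\langle A,Y'\rangle\ge D/10$.

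**Step 3: Structure of the instance.** Consider the alternative, and set $W=\Theta/(4\sqrt N)$ and $\epsilon=\sqrt{s/(16N)}\le d^{-1/4}$. The rank of $W$ is at most $r$.

Call the $rk_2$ planted columns, counted with multiplicity, *seeds*. Each seed adds a vector of norm $\epsilon$ to each of the $h$ columns of $W$ in its block. Define
$$p=\frac{rk_2h}T=\frac{r\mu^2k_1k_2}{sT}=o(1/\alpha),\qquad B=pTN\epsilon\ge d^{-2\zeta/3-o(1)}\sqrt{rdTN/\alpha}.$$
In particular $\beta_{\mathcal A}(\alpha)=o(B)$, and $N\sum_t\|w_t\|\le B$ always.

A given seed shares its block with another seed with probability at most $p$. In expectation, therefore, at least $(1-p)pT$ columns lie in blocks with exactly one seed, and at most $p^2T$ lie in blocks with several. There are never more than $pT$ columns of the first kind, and each has norm exactly $\epsilon$.

A given block contains $k$ or more seeds with probability at most $\binom{rk_2}k(h/T)^k\le p^k$. Taking $k=\lceil d^{1/4}\rceil$ shows that $W\in\mathcal W_r$ with probability $1-o(1)$.

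**Step 4: The policy finds the signal.** On the event $W\in\mathcal W_r$, apply (2) to the single-seed columns and $R^\circ(w_t)\le C\sqrt{rN}\le CN\epsilon$ to the other nonzero columns. Outside this event the regret is at most $2B$. Thus
$$\mathbb ER_{\mathcal A}(W)\le\frac B{20}+C\alpha pB+\beta_{\mathcal A}(\alpha)+o(B)=\Big(\frac1{20}+o(1)\Big)B.$$
The expected optimal reward is at least $(1-p)B/\sqrt\pi$. The policy therefore earns at least $B/2$ for large $d$.

Lemma 3 now gives $\mathbb E\langle A,\Theta\rangle\ge0.4\,rD$. The $\Theta_j$ are exchangeable and $A$ depends on them only through their sum. Hence $\mathbb E\langle A,\Theta_1\rangle\ge0.4D$. The column norms of $\Theta_1$ sum to at most $D$, so $\langle A,\Theta_1\rangle\le4D$. It follows that
$$\mathbb P\big(\langle A,\Theta_1\rangle\ge D/5\big)\ge1/20.$$

**Step 5: Error probabilities.** Under either hypothesis, the noise $G'$ in $Y'$ is independent of $A$ and of the signal. Conditionally on these, $\langle A,G'\rangle$ is centered Gaussian with variance at most $16T$. Since $\alpha r\ge1$ forces $\zeta\le1/2$,
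$$\frac D{\sqrt T}=\frac{\mu^2k_1k_2}{\sqrt{sT}}\ge d^{1/4-\zeta/6-o(1)}\ge d^{1/6-o(1)}.$$
Hence $\mathbb P(|\langle A,G'\rangle|\ge D/10)=o(1/J)$. The test has level $o(1/J)$ and power at least $1/20-o(1)$. Every step takes polynomial time, which contradicts Conjecture 1. ∎

## F PROOF OF THEOREM 3

Write $\epsilon_t=\|w_t\|$. Call task $t$ *light* if $c_1\alpha\ge1$ and $N\epsilon_t^2\le c_1\alpha r$, and *heavy* otherwise. For a small constant $c_1$, Lemma 2(i) shows that any policy has regret at most $2N\epsilon_t\le\frac\alpha2R^\circ(w_t)$ on a light task. A heavy task satisfies
$$\gamma(w_t)\le C\sqrt{N/(\alpha r)}.\tag{8}$$
We may assume that a heavy task exists, so that $\alpha\le CN$. The failures of Proposition 1 cost $O(1)$ in total, which the claimed bounds then absorb.

**Part (a).** Fix $n\ge1$ and put $b_t=\|(I-P_t)w_t\|$. We first work on the event of Proposition 1.

By part (b) of that proposition, all but the $r$ largest eigenvalues of $M_{-t}M_{-t}^\top$ lie in $[\kappa_t-\Lambda,\kappa_t+\Lambda]$. Hence $\operatorname{rank}P_t\le r$. The discarded eigenvalues are at most $\kappa_t+3\Lambda$, so every unit vector $u$ with $P_tu=0$ has $\|W_{-t}^\top u\|^2\le16\Lambda$.

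Let $h_t=w_t^\top(WW^\top)^+w_t$ be the leverage of task $t$. Then $\sum_th_t\le r$ and $w_tw_t^\top\preceq h_tWW^\top$. If $h_t\le1/2$, this gives $w_tw_t^\top\preceq2h_tW_{-t}W_{-t}^\top$, and so $b_t^2\le32\Lambda h_t$. At most $2r$ tasks have $h_t>1/2$. Therefore
$$\sum_t\min\{b_t^2,\tau_1^2\}\le32r\Lambda+2r\tau_1^2\le\frac{C\ell^2r\sqrt{dT}}n.\tag{9}$$
Since $b_t\le1$, the same bound holds in expectation.

On the same event $\|m_t-w_t\|\le\tau_1$. The algorithm thus uses $\mathrm{LS}(P_t)$ if $b_t\le\tau_1$, and uses $m_t$ if $b_t>3\tau_1$. By (1),
$$\rho(\hat w_t,w_t)\le\rho(\mathrm{LS}(P_t),w_t)\,\mathbb 1\{b_t\le3\tau_1,\ \operatorname{rank}P_t\le r\}+\frac{2\tau_1^2}{\epsilon_t}\,\mathbb 1\{b_t>\tau_1\}.$$
If $b_t>\tau_1$, then $\epsilon_t>\sqrt{r/N}$ and so $1/\epsilon_t=\gamma(w_t)$. By Lemma 1, $P_t$ is independent of the signed data of task $t$, so Lemma 2(ii) applies conditionally on $P_t$. The expectation of the right-hand side therefore exceeds the oracle's regret in this round by at most
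$$C\gamma(w_t)\,\mathbb E\min\{b_t^2,\tau_1^2\}.$$
In round 1 both policies play at random. Summing over heavy tasks and rounds, (8) and (9) give
$$\beta(\alpha)\le C\sqrt{\frac N{\alpha r}}\sum_{n\le N}\frac{\ell^2r\sqrt{dT}}n\le C\ell^3\sqrt{rdTN/\alpha}.$$

**A bound for one group.** For (b) and (c) we have $\alpha\ge C\ell^3$, and we again work on the event of Proposition 1. Let $S$ be a set of tasks that contains a heavy task and whose norms agree up to a constant factor. Suppose that
$$\operatorname{rank}\hat W_S\le r,\qquad \|(M-\hat W)_S\|\le\tau_{|S|}.\tag{10}$$
Then $(\hat W-W)_S$ has rank at most $2r$ and operator norm at most $2\tau_{|S|}$. Its squared Frobenius norm is thus at most $8r\tau_{|S|}^2$.

Every $t\in S$ has $N\epsilon_t^2\ge c\alpha r$, so $r/\epsilon_t\le CR^\circ(w_t)$ by Lemma 2(i). By (1), the regret on $S$ in round $n+1$ is at most
$$\frac{16r\tau_{|S|}^2}{\min_{t\in S}\epsilon_t}\le\frac{C\ell^2}n\Big(d\sqrt{rN/\alpha}+\sum_{t\in S}R^\circ(w_t)\Big).$$
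Over all rounds, with $O(\ell)$ disjoint groups per round, the total is at most
$$C\ell^4d\sqrt{rN/\alpha}+C\ell^3R^\circ(W).\tag{11}$$
This also covers the first round, which costs at most $R^\circ(W)$.

**Part (b).** In each round, play greedily with a matrix $\hat W$ of minimal rank subject to $\|(M-\hat W)_S\|\le\tau_{|S|}$ for all $S$. The matrix $M$ is always feasible. By Proposition 1(a) so is $W$, and hence (10) holds for every $S$.

For the analysis, split the heavy tasks into $O(\ell)$ dyadic groups by norm. For $\alpha\ge C\ell^3$, the last term of (11) is at most $\frac\alpha2R^\circ(W)$. Adding the light tasks proves the claim.

**Part (c).** Set $\hat w_t=0$ if $e_t<2\delta$. Split the other tasks into dyadic groups according to $e_t$. On each group $S$, obtain $\hat W_S$ from $M_S$ by discarding the singular values that are at most $\tau_{|S|}$. This takes polynomial time.

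Proposition 1(a) and Weyl's inequality give (10). By Proposition 1(c), a grouped task has $0.4e_t\le\epsilon_t^2\le2e_t$. There are therefore $O(\ell)$ groups, each with comparable norms, and (11) applies.

A heavy task with $e_t<2\delta$ has $\epsilon_t^2\le4\delta$. Its regret in that round is at most
$$\epsilon_t\le\frac{4\delta}{\epsilon_t}\le\frac{C\ell^2\sqrt d}{nr}\,R^\circ(w_t).$$
These terms sum to at most $C\ell^3(\sqrt d/r)R^\circ(W)$. For $\alpha\ge C\ell^3\max(1,\sqrt d/r)$, they and the last term of (11) total at most $\frac\alpha2R^\circ(W)$. Adding the light tasks completes the proof. ∎

## G PROOF OF PROPOSITION 2

Take $r$ groups of $k=\lfloor T/s\rfloor$ tasks. The tasks of group $j$ have vector $\epsilon u_j$, where the $u_j$ are orthonormal and $\epsilon=\sqrt{s/(16N)}$. All other tasks are zero. Then $W\in\mathcal W_r$ and $\|W\|^2=k\epsilon^2\le T/N$.

Trace-Norm Bandit is greedy, so (6) applies. Fix $N/2\le n<N$. With probability at least $0.9$, all $q_t\le2n$ and
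$$\|M\|\le2\|W\|+C\sqrt{T/n}<\lambda_n/2.$$
The objective at $V$ exceeds its value at $0$ by at least $(\lambda_n-2\|M\|)\|V\|_*$. On this event $0$ is therefore the unique minimizer, and the policy plays at random in round $n+1$.

Its regret is thus at least $rkN\epsilon/5$, while $\alpha R^\circ(W)\le rkN\epsilon/20$ by (2). Hence
$$\beta(\alpha)\ge c\,rkN\epsilon\ge c\,rT\sqrt{N/s},$$
which is the claim. ∎
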